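\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Clean}{\mathsf{Clean}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Leave-One-Out Proof of the Tight Dropout Bounds for\\ Locally Differentially Private Histogram Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malicious clients can distort a locally private histogram by forging reports or by withholding valid ones.
Sun, Imola, and He determined the worst-case error of both attacks for RAPPOR, PI-RAPPOR, Hadamard Response, and HST.
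Their upper bounds use three different arguments: symmetrization with the contraction principle, a collision count, and a bound on the operator norm of a random matrix.
We replace all three by one observation: the best attack in which a given client drops out does not depend on that client's report.
Allowing one more client to drop out therefore costs at most the projection of its report on an independent direction.
This gives a short proof of the full theorem, with explicit constants, that uses nothing beyond the inequalities of H\"older and Jensen.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Under local differential privacy (LDP), each of $n$ clients randomizes its own value, one of $k$ categories, and a server estimates the histogram by adding up the decoded reports.
A coalition of $m$ malicious clients can bias this sum through \emph{output manipulation}, that is, by forging its reports~\cite{CheuSU21,CaoJG21}.
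Cryptographic verification rules out forgery.
If clients can see their reports, however, the coalition can still decide which ones to withhold, an attack called \emph{selective dropout}.

Sun, Imola, and He~\cite[Theorem~5.1]{SunIH26} determined how much weaker the second attack is.
For privacy parameter $0<\epsilon\leq1$, RAPPOR, PI-RAPPOR, Hadamard Response, and HST all have worst-case expected $\ell_1$ error
$\Theta\big(\frac{k\sqrt n+m\sqrt k}{\epsilon}\big)$ under selective dropout.
Under output manipulation, $m\sqrt k$ becomes $mk$ for the first three mechanisms and is unchanged for HST.

The difficult part is the upper bound, because the coalition chooses among $2^m$ subsets after seeing all of its reports.
A sub-Gaussian union bound is not available for every mechanism: a decoded Hadamard report is parallel to the all-one vector with probability about $\frac1k$.
The proof in~\cite{SunIH26} uses empirical process theory for (PI-)RAPPOR, counts collisions for Hadamard Response, and cites a random matrix theorem for HST.
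We ask:
\emph{Can a coordinated dropout attack be analyzed one client at a time?}

It can.
Grant the corrupted clients the option of dropping out one after another.
When client $j$ receives this option, the only new attacks are those in which $j$ drops out.
The best of them does not involve $j$'s decoded report $\bv_j$, so the sign pattern $s$ of its error is independent of $\bv_j$.
Putting $j$ back gives an attack that was already available, and lowers the error by at most $|\ip{s}{\bv_j}|$.
By a second moment computation, this loss has mean $O\big(\frac{\sqrt k}{\epsilon}\big)$.
Adding the $m$ losses to the error without an attack gives the upper bound.

Table~\ref{tab:comparison} compares the two proofs.
Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item \textbf{A leave-one-out bound for dropout.}
We bound the error of the best dropout attack for arbitrary independent random vectors.
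The argument needs no independent copy of the sample, no auxiliary signs, and no tail estimate \textbf{(Section~\ref{sec:loo})}.

\item \textbf{One elementary proof for all four mechanisms.}
We derive every assertion of~\cite[Theorem~5.1]{SunIH26}, for every input and over the same range of parameters.
As a by-product, dropout multiplies the expected error by at most $1+\frac{30m}{\sqrt{nk}}$ \textbf{(Section~\ref{sec:analysis})}.
\end{itemize}
Appendix~\ref{app:proofs} contains the complete proofs.

\begin{table}[t]
\centering
\caption{Tools used in the two proofs. HR is Hadamard Response. Lemmas~\ref{lem:moment}, \ref{lem:loo}, and~\ref{lem:report} are all proved here.}
\label{tab:comparison}
\smallskip
\small
\begin{tabular}{lll}
\toprule
Step & Sun, Imola, and He~\cite{SunIH26} & This paper\\
\midrule
Upper bound, (PI-)RAPPOR & covariance, symmetrization, contraction & Lemmas~\ref{lem:loo} and~\ref{lem:report}\\
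Upper bound, HR & orthogonality, collision count & the same\\
Upper bound, HST & norm of a random sign matrix & the same\\
Lower bounds & Paley--Zygmund, Khintchine & Lemma~\ref{lem:moment} (H\"older)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\noindent\textbf{Manipulation and dropout in LDP.}
Cheu, Smith, and Ullman~\cite{CheuSU21} show that manipulation can add error of order $\frac{mk}{\epsilon}$ when each client sends one bit per category, but only $\widetilde O\big(\frac{m\sqrt k}{\epsilon}\big)$ for a suitable public-coin protocol.
Cao, Jia, and Gong~\cite{CaoJG21} develop poisoning attacks on frequency estimation.
Acharya, Sun, and Zhang~\cite{AcharyaSZ21} prove minimax lower bounds when the adversary chooses whom to corrupt after seeing the messages.
The V$\epsilon$rity protocol~\cite{BellClarkGLRC25} prevents selective dropout by hiding each report from its sender.

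The closest work is~\cite{SunIH26}, which contains the only earlier proof of the theorem that we know.
The statement and the attacks are theirs.
We also keep their lower-bound arguments, apart from the scalar estimate, and their observation that flipping an HST bit has twice the effect of dropping it.
Our second moment computation extends to all four mechanisms the change of measure that they use for PI-RAPPOR.
The new ingredient is Lemma~\ref{lem:loo}.

\medskip
\noindent\textbf{Maxima of random sums.}
The usual tools for such maxima are symmetrization and contraction~\cite{LedouxT91,BartlettM02}; see~\cite{RudelsonV07,GittensT09} for the closely related cut and $\infty\to1$ norms of random matrices.
Our argument combines two familiar devices.
One is changing a single index at a time, as in hybrid arguments and in the proof of the contraction principle.
The other is testing a maximum at a maximizer computed without one of the variables, as in variance bounds for suprema~\cite{BoucheronLM13}.
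We have not found Lemma~\ref{lem:loo} itself in the literature.

\section{Preliminaries}
\label{sec:prelim}

Let $\mathcal X=\{0,\ldots,k-1\}$, let $\be_x\in\R^k$ be the indicator vector of $x\in\mathcal X$, and write $t_+=\max\{t,0\}$.
We assume $0<\epsilon\leq1$ throughout.
We often use that $\|\mathbf z\|_1\geq\ip{s}{\mathbf z}$ for every $s\in\{-1,1\}^k$, with equality when $s$ is the sign vector of $\mathbf z$; the sign of $0$ is taken to be $1$.

\subsection{Locally Private Mechanisms}

Each mechanism turns an input $x\in\mathcal X$ into a random report, which the server decodes into a vector $\bv=(v_j)_{j\in\mathcal X}$.
Set
\[
\alpha_0=\frac{1}{1+e^{\epsilon/2}},\qquad
\alpha_1=1-\alpha_0,\qquad
\beta=\frac{1}{e^{\epsilon/2}-1},\qquad
\lambda=\frac{e^\epsilon+1}{e^\epsilon-1}.
\]

\subsubsection{RAPPOR and PI-RAPPOR}
In both mechanisms, the report determines bits $Z_0,\ldots,Z_{k-1}$, and
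\[
v_j=\frac{Z_j-\alpha_0}{\alpha_1-\alpha_0}\in\{-\beta,\,1+\beta\}.
\]
A RAPPOR report~\cite{ErlingssonPK14} consists of the bits themselves.
They are independent, $Z_x$ has mean $\alpha_1$, and the others have mean $\alpha_0$.

PI-RAPPOR~\cite{FeldmanT21} uses a prime $q\geq k$ for which, as in~\cite{SunIH26}, $\alpha_0q$ is an integer.
A report is a pair $(u,w)\in\F_q^2$, and $Z_j=1$ exactly when $u+wj\in\{0,\ldots,\alpha_0q-1\}$ in $\F_q$.
A pair is sent with probability $e^{\epsilon/2}q^{-2}$ if it has $Z_x=1$, and with probability $e^{-\epsilon/2}q^{-2}$ otherwise.

\subsubsection{Hadamard Response}
Let $K\leq2k$ be the least power of two exceeding $k$, and let $H$ be the $(\log_2K)$-fold tensor power of
$\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.
Its rows are orthogonal, and row $0$ is all ones.
In Hadamard Response (HR)~\cite{AcharyaSZ19}, the report $y\in\{0,\ldots,K-1\}$ has probability
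$\frac1K\big(1+\frac{H[x+1,y]}{\lambda}\big)$, and $v_j=\lambda H[j+1,y]$.

\subsubsection{HST}
In HST~\cite{BassilyNST20,CheuSU21}, each client is assigned its own uniformly random public vector $\mathbf p\in\{-1,1\}^k$, which it cannot alter.
It sends the bit $y\in\{-1,1\}$ with probability $\frac12\big(1+\frac{yp_x}{\lambda}\big)$, and $\bv=\lambda y\mathbf p$.
By the distribution of an HST report we mean that of the pair $(\mathbf p,y)$.

\subsection{The Fourth Moment Method}

One scalar estimate will give both the error without an attack and the lower bound for dropout.
It is an instance of a classical argument~\cite{Littlewood30,Berger97}.

\begin{Lem}
\label{lem:moment}
Let $\xi_1,\ldots,\xi_r$ be independent, with mean zero and $\frac1\epsilon\leq|\xi_i|\leq\frac4\epsilon$. Then
\[
\frac{\sqrt r}{5\epsilon}\leq\E|\xi_1+\cdots+\xi_r|\leq\frac{4\sqrt r}{\epsilon}.
\]
\end{Lem}

\begin{proof}[Proof sketch]
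Compute the second and fourth moments and apply H\"older's inequality; Appendix~\ref{app:moment} has the details.
\end{proof}

\section{Problem Setup}
\label{sec:setup}

We use the model of~\cite{SunIH26}.
Clients $0,\ldots,n-1$ hold inputs $x_0,\ldots,x_{n-1}\in\mathcal X$, with histogram $F=\sum_i\be_{x_i}$.
The clients in $C=\{0,\ldots,m-1\}$ are corrupted, where $0\leq m\leq n$.
The inputs and $C$ are fixed before any randomness, public or private, is drawn.
Running the mechanism independently for all $n$ clients gives decoded reports $\bv_0,\ldots,\bv_{n-1}$.

\begin{Def}[Output manipulation, OM]
The adversary replaces the messages of the clients in $C$ by any messages from the mechanism's report space. For HST, only the bit can be replaced.
\end{Def}

\begin{Def}[Selective dropout, SD]
The adversary looks at the reports of the clients in $C$ and withholds those in a set $D\subseteq C$ of its choice. All other reports arrive unchanged.
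\end{Def}

The server's estimate $\widehat F$ is the sum of the decoded reports that it receives.
The \emph{error} of a possibly randomized attack is $\E\|\widehat F-F\|_1$.
When the clients in $D$ drop out, $\widehat F-F$ equals
\begin{equation}
R(D)=\sum_{i\in\{0,\ldots,n-1\}\setminus D}\bv_i-F.
\label{eq:residual}
\end{equation}
The error without an attack is $\Clean=\E\|R(\emptyset)\|_1$.

\section{A Leave-One-Out Bound for Selective Dropout}
\label{sec:loo}

The following lemma moves the maximum outside the expectation, at which point the clients can be treated separately.
It uses no property of the mechanisms.

\begin{Lem}[Leave-one-out bound]
\label{lem:loo}
Let $\bv_0,\ldots,\bv_{n-1}$ be any independent integrable random vectors in $\R^k$, let $F\in\R^k$ be fixed, and define $R(D)$ by Equation~\eqref{eq:residual}. Then
\[
\E\max_{D\subseteq C}\|R(D)\|_1
\;\leq\;\E\|R(\emptyset)\|_1+\sum_{j\in C}\;\max_{s\in\{-1,1\}^k}\E\ip{s}{\bv_j}_+.
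\]
\end{Lem}

\begin{proof}[Proof sketch]
Let $W_j$ be the maximum over $D\subseteq\{0,\ldots,j-1\}$.
Every set that competes for $W_{j+1}$ but not for $W_j$ contains $j$, so the sign vector $s$ of the best such $R(D)$ is independent of $\bv_j$.
Restoring client $j$ shows that $W_{j+1}\leq W_j+\ip{-s}{\bv_j}_+$, and these inequalities telescope.
The full proof is in Appendix~\ref{app:loo}.
\end{proof}

\section{Analysis of Selective Dropout and Output Manipulation}
\label{sec:analysis}

To apply Lemma~\ref{lem:loo}, we only need to understand a single report.

\begin{Lem}[A single report]
\label{lem:report}
For each of the four mechanisms, the decoded report $\bv$ on input $x$ satisfies:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\frac1\epsilon\leq|v_j-t|\leq\frac4\epsilon$ for all $j\in\mathcal X$ and $t\in[0,1]$, even if the report is forged;
\item $\E\bv=\be_x$;
\item $\E|\ip{s}{\bv}|\leq\frac{6\sqrt k}{\epsilon}$ for every fixed $s\in\{-1,1\}^k$.
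\end{enumerate}
\end{Lem}

\begin{proof}[Proof sketch]
Part (i) is read off from the two possible values of $v_j$.
For the rest, the report has a density, affine in $v_x$ and at most $2$, with respect to a distribution under which the coordinates of $\bv$ are centered and uncorrelated.
Appendix~\ref{app:report} verifies this.
\end{proof}

We can now prove the theorem of Sun, Imola, and He.
All implied constants are absolute.

\begin{Thm}[{\cite[Theorem~5.1]{SunIH26}}]
\label{thm:main}
Let $0<\epsilon\leq1$, and for PI-RAPPOR let $\alpha_0q\in\mathbb Z$.
For all inputs, the largest error that an attack of each type can cause is $\Theta\big(\frac{k\sqrt n}{\epsilon}+T\big)$, with $T$ as follows:
\begin{center}
\begin{tabular}{lccc}
\toprule
Attack & (PI-)RAPPOR & HR & HST\\
\midrule
SD & $m\sqrt k/\epsilon$ & $m\sqrt k/\epsilon$ & $m\sqrt k/\epsilon$\\
OM & $mk/\epsilon$ & $mk/\epsilon$ & $m\sqrt k/\epsilon$\\
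\bottomrule
\end{tabular}
\end{center}
Error $\Omega(T)$ is attained by explicit attacks:
\begin{itemize}[leftmargin=*]
\item \textbf{Selective dropout:}
For a uniformly random $s\in\{-1,1\}^k$, withhold the reports in $D_s=\{i\in C:\ip{s}{\bv_i}\geq0\}$.
This requires $O(mk)$ arithmetic operations, counting those in $\F_q$, and moves the estimate by $\Omega\big(\frac{m\sqrt k}{\epsilon}\big)$ in expected $\ell_1$ norm.
\item \textbf{Output manipulation:}
For (PI-)RAPPOR and HR, every client in $C$ sends one common report, fixed arbitrarily.
For HST, the clients in $D_s$ flip their bits.
\end{itemize}
\end{Thm}

\begin{proof}[Proof sketch]
Lemma~\ref{lem:moment} gives $\Clean=\Theta\big(\frac{k\sqrt n}{\epsilon}\big)$.
Lemmas~\ref{lem:loo} and~\ref{lem:report} bound the error under dropout by $\Clean+\frac{6m\sqrt k}{\epsilon}$.
Manipulation of HST reduces to dropout, and the other upper bounds follow from the triangle inequality.
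The lower bounds come from projecting the error on $s$ or computing its mean.
The full proof is in Appendix~\ref{app:main}.
\end{proof}

\subsection{Comparison with the Error Without an Attack}

The earlier proof bounds the withheld sum separately from the sampling noise, which gives $\Clean+O\big(\frac{m\sqrt k+k\sqrt m}{\epsilon}\big)$.
Lemma~\ref{lem:loo} treats them together, and the term $k\sqrt m$ does not arise.
Equations~\eqref{eq:clean} and~\eqref{eq:sd-upper} of the proof immediately give the following refinement of~\cite[Corollary~5.2]{SunIH26}.

\begin{Cor}
\label{cor:ratio}
For each of the four mechanisms, every selective dropout attack has error at most $\big(1+\frac{30m}{\sqrt{nk}}\big)\Clean$.
\end{Cor}

\subsection{Discussion and Limitations}

Given Lemma~\ref{lem:report}, the symmetrization and contraction argument of~\cite{SunIH26} could also be run for all four mechanisms.
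That would remove the case distinction but would still rest on those two theorems.
Lemma~\ref{lem:loo} removes them as well.

Our upper bounds hold even if the adversary sees the honest reports.
Like the original theorem, they require independence across clients and a corrupted set fixed in advance.
We do not revisit the verification protocol or the consistency checks of~\cite{SunIH26}.

\section{Conclusion}

A withheld report does not enter the estimate, so it is independent of the best attack that withholds it.
This reduces coordinated dropout to a moment bound for one report in one fixed direction, and gives the tight rates for all four mechanisms at once.
The same reduction applies to any other estimator that adds up independent contributions.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:moment}}
\label{app:moment}

\begin{proof}
Let $S=\epsilon\sum_i\xi_i$ and $V=\E S^2$, so that $1\leq r\leq V\leq16r$.
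The upper bound follows from $\E|S|\leq\sqrt V$.
Expanding the fourth power gives
$\E S^4\leq\sum_i\E(\epsilon\xi_i)^4+3V^2\leq16V+3V^2\leq19V^2$.
By H\"older's inequality, $V^3\leq(\E|S|)^2\,\E S^4$.
Hence $\E|S|\geq\sqrt{V/19}\geq\sqrt r/5$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loo}}
\label{app:loo}

\begin{proof}
For $0\leq j\leq m$, let $W_j=\max_{D\subseteq\{0,\ldots,j-1\}}\|R(D)\|_1$.
Fix $j<m$.
Among the sets $D\subseteq\{0,\ldots,j\}$ that contain $j$, let $D^*$ maximize $\|R(D)\|_1$, with ties broken in a fixed order.
Let $s$ be the sign vector of $R(D^*)$.
None of the competing vectors $R(D)$ involves $\bv_j$, so $s$ is a function of $(\bv_i)_{i\neq j}$ and is independent of $\bv_j$.

The set $D^*\setminus\{j\}$ is allowed in the definition of $W_j$, so
\[
W_j\geq\|R(D^*)+\bv_j\|_1\geq\ip{s}{R(D^*)+\bv_j}=\|R(D^*)\|_1+\ip{s}{\bv_j}.
\]
Therefore
\[
W_{j+1}=\max\big\{W_j,\|R(D^*)\|_1\big\}\leq W_j+\ip{-s}{\bv_j}_+.
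\]
By independence, the last term has mean at most $\max_{s'\in\{-1,1\}^k}\E\ip{s'}{\bv_j}_+$.
Take expectations, sum over $j<m$, and use $W_0=\|R(\emptyset)\|_1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:report}}
\label{app:report}

\begin{proof}
Since $z\leq e^z-1\leq2z$ on $[0,1]$, both $\beta$ and $\lambda-1=\frac{2}{e^\epsilon-1}$ lie in $\big[\frac1\epsilon,\frac2\epsilon\big]$.
Every coordinate is $-\beta$, $1+\beta$, or $\pm\lambda$.
Its distance from $t\in[0,1]$ thus lies in $[\beta,\beta+1]$ or in $[\lambda-1,\lambda+1]$, which proves (i).

Let $Q$ be the distribution of $k$ independent Bernoulli$(\alpha_0)$ bits for RAPPOR, and the uniform distribution on reports for the other mechanisms.
Under $Q$, the coordinates of $\bv$ have mean zero and are uncorrelated.
For RAPPOR and HST, they are independent.
For PI-RAPPOR, $(u+wj,u+w\ell)$ is uniform on $\F_q^2$ whenever $j\neq\ell$.
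For HR, rows $1,\ldots,k$ of $H$ are orthogonal to each other and to row $0$.
The common variance $\sigma^2=\E_Qv_j^2$ equals $\beta(1+\beta)$ for (PI-)RAPPOR and $\lambda^2$ for HR and HST.

On input $x$, the report has density $1+v_x/\sigma^2$ with respect to $Q$.
Indeed, for (PI-)RAPPOR the density is $e^{\epsilon/2}=1+\frac1\beta$ when $v_x=1+\beta$, and $e^{-\epsilon/2}=1-\frac{1}{1+\beta}$ when $v_x=-\beta$.
For HR and HST, it is $1\pm\frac1\lambda$ when $v_x=\pm\lambda$.
Hence $\E v_j=\E_Q[v_jv_x]/\sigma^2$, which proves (ii).
The density is at most $2$ because $\beta,\lambda\geq1$, and $\sigma\leq\frac4\epsilon$ by (i).
Part (iii) follows from
\[
\big(\E|\ip{s}{\bv}|\big)^2\leq\E\ip{s}{\bv}^2\leq2\,\E_Q\ip{s}{\bv}^2=2k\sigma^2\leq\frac{32k}{\epsilon^2}.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Below, (i)--(iii) refer to Lemma~\ref{lem:report}.

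\medskip
\noindent\textbf{No attack.}
By (i) and (ii), Lemma~\ref{lem:moment} applies to each coordinate of $R(\emptyset)=\sum_i(\bv_i-\be_{x_i})$. Thus
\begin{equation}
\frac{k\sqrt n}{5\epsilon}\leq\Clean\leq\frac{4k\sqrt n}{\epsilon}.
\label{eq:clean}
\end{equation}
This settles $m=0$, so let $m\geq1$.
Behaving honestly is an attack of either type, and the larger of two numbers is at least their average.
It therefore suffices to show that every attack has error $O(\Clean+T)$ and that the stated attacks have the stated properties.

\medskip
\noindent\textbf{Upper bounds.}
By Lemma~\ref{lem:loo} and (iii), every dropout attack has error at most
\begin{equation}
\E\max_{D\subseteq C}\|R(D)\|_1\leq\Clean+\frac{6m\sqrt k}{\epsilon}.
\label{eq:sd-upper}
\end{equation}
A manipulation of HST flips the bits of some set $D\subseteq C$, so that
$\widehat F-F=R(\emptyset)-2\sum_{i\in D}\bv_i=2R(D)-R(\emptyset)$.
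By Equation~\eqref{eq:sd-upper}, its error is at most $3\,\Clean+\frac{12m\sqrt k}{\epsilon}$.
For the other mechanisms, every decoded report has $\ell_1$ norm at most $\frac{4k}{\epsilon}$ by (i).
Replacing $m$ reports thus gives error at most $\Clean+\frac{8mk}{\epsilon}$.

\medskip
\noindent\textbf{Dropping or flipping the reports in $D_s$.}
Let $\Delta=\sum_{i\in D_s}\bv_i$.
Given $\bv_i$, the sum $\ip{s}{\bv_i}=\sum_js_jv_{i,j}$ is symmetric, and Lemma~\ref{lem:moment} applies to it by (i). Hence
\[
\E\|\Delta\|_1\geq\E\ip{s}{\Delta}=\sum_{i\in C}\E\ip{s}{\bv_i}_+
=\frac12\sum_{i\in C}\E|\ip{s}{\bv_i}|\geq\frac{m\sqrt k}{10\epsilon},
\]
which is the claimed change in the estimate.
We have $\widehat F-F=R(\emptyset)-c\Delta$, with $c=1$ for dropping and $c=2$ for flipping HST bits.
Since $s$ has mean zero and is independent of $R(\emptyset)$,
\[
\E\|\widehat F-F\|_1\geq\E\ip{s}{c\Delta-R(\emptyset)}=c\,\E\ip{s}{\Delta}\geq\frac{m\sqrt k}{10\epsilon}.
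\]
Finding $D_s$ takes $m$ decodings and $m$ inner products, each costing $O(k)$ operations.
For HR, the required column of $H$ is a tensor product of vectors $(1,\pm1)$ and is built in $O(K)$ operations by repeated doubling.

\medskip
\noindent\textbf{Sending a common report.}
For (PI-)RAPPOR and HR, let the common report decode to $\mathbf z$, and put $\mathbf t=\frac1m\sum_{i\in C}\be_{x_i}\in[0,1]^k$.
By (ii), $\E[\widehat F-F]=m(\mathbf z-\mathbf t)$.
Jensen's inequality and (i) give
\[
\E\|\widehat F-F\|_1\geq m\|\mathbf z-\mathbf t\|_1\geq\frac{mk}{\epsilon}.
\qedhere
\]
\end{proof}

\end{document}
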